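# HOW MUCH EFFICIENCY DOES THE REFINED OUTER PRODUCT OF GRADIENTS LOSE UNDER LOG-CONCAVE DESIGNS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the single-index model with errors independent of the covariates, Xia (2006) showed that the refined outer product of gradients estimator (rOPG) is never more efficient than the refined minimum average variance estimator (rMAVE). This paper determines how large the gap can be when the covariates have a log-concave density. Suppose that the density of the standardized index has an $M$-Lipschitz derivative and that the normalized derivative of the link obeys a fixed polynomial bound. Then, for every dimension $p$ and every index, the $k$th largest ratio of asymptotic variances is at most a constant times the $\lceil k/2\rceil$-fold iterated logarithm of $M$. The efficiency losses in all $p-1$ directions add up to at most $2\log^*M+C$. The constants do not depend on $p$. The first bound is sharp up to a constant factor. The second, capped at $p-1$, is sharp up to an additive constant.

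## 1. INTRODUCTION

Consider the single-index model
$$Y=g(\theta_0^\top X)+\varepsilon, \tag{1}$$
where $X\in\mathbb R^p$, and the link $g$ and the unit vector $\theta_0$ are unknown. Throughout, $\varepsilon$ is independent of $X$, with mean zero and variance $\sigma^2>0$.

Two families of estimators of $\theta_0$ are in common use. The first uses the fact that the gradient of the regression function is parallel to $\theta_0$. It includes average derivatives (Härdle and Stoker, 1989; Hristache, Juditsky, and Spokoiny, 2001) and the outer product of gradients. The second minimizes a residual sum of squares (Härdle, Hall, and Ichimura, 1993; Xia, Tong, Li, and Zhu, 2002).

Xia (2006) obtained the limiting distribution of a refined member of each family, rOPG and rMAVE. His Corollary 4.3 shows that rMAVE is at least as efficient, with equality for normal covariates. It does not bound the difference. We ask how large the difference can be, in the spirit of the worst-case comparison of Hodges and Lehmann (1956).

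The answer depends on the conditional covariance of $X$ given the index. Building on Hall and Li (1993), Leeb (2013) and Steinberger and Leeb (2018) showed, under regularity conditions, that this covariance is nearly constant for most indices when $p$ is large. Those results do not settle the question. The true index may be exceptional. Moreover, the variance of rOPG involves the *inverse* conditional covariance, whose expectation can be dominated by events of very small probability.

We treat all log-concave designs and all indices, subject to a smoothness bound $M$ on the index density and a growth bound on the link. There are three findings.

1. The two largest variance ratios are $O(\log M)$, the next two are $O(\log\log M)$, and so on.
2. The total efficiency loss is at most $2\log^*M+O(1)$. Hence the average efficiency of rOPG is $1-O(1/p)$ for fixed $M$.
3. These orders are attained, and so is the coefficient 2, which counts the two tails of the index.

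The second finding uses an inequality that may be of separate interest. If $(T,S)\in\mathbb R\times\mathbb R^d$ has a log-concave density, then the matrix $\log\operatorname{Cov}(S\mid T)$ has total variance at most 8, whatever $d$ is. We derive this from Letwin's (2026) variance bound for quadratic forms. The idea that such variance bounds restrict the covariances of parallel sections is due to Eldan and Klartag (2014). They also compared covariances through low-dimensional marginals, as we do in Lemma 6.1. The first and third findings need only classical facts about log-concave densities.

Sections 2 and 3 recall the estimators and define the measures of loss. Section 4 states the results, Section 5 gives examples, and Section 6 contains the proofs.

## 2. THE TWO ESTIMATORS

Let $(X_i,Y_i)$, $i\le n$, be a random sample from (1), and put $X_{ij}=X_i-X_j$. Given a current value $\theta$, both methods smooth with the one-dimensional kernel weights $K_h(\theta^\top X_{ij})$.

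The rOPG method computes, for each $j$, the slope vector $b_j$ of the weighted regression of $Y_i$ on $(1,X_{ij})$. It then replaces $\theta$ by the leading eigenvector of a trimmed average of the matrices $b_jb_j^\top$. The rMAVE method restricts all the local slopes to be multiples of one vector and minimizes the pooled weighted residual sum of squares. Both methods are iterated.

Let $W(X)=\operatorname{Cov}(X\mid\theta_0^\top X)$, and let $+$ denote the Moore–Penrose inverse. Under the regularity conditions of Xia (2006), the estimators are root-$n$ asymptotically normal with covariance matrices
$$\Sigma_{\rm rOPG}=\sigma^2\,\frac{E\{g'(\theta_0^\top X)^2W(X)^+\}}{\{Eg'(\theta_0^\top X)^2\}^2},\qquad 
\Sigma_{\rm rMAVE}=\sigma^2\,[E\{g'(\theta_0^\top X)^2W(X)\}]^+. \tag{2}$$

Our results concern the matrices (2). These arise as $n\to\infty$ with $p$ fixed, and we make no claim that the normal approximation is uniform in $p$.

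## 3. MEASURES OF EFFICIENCY LOSS

Let $\lambda_1\ge\dots\ge\lambda_{p-1}$ be the eigenvalues of $\Sigma_{\rm rOPG}$ relative to $\Sigma_{\rm rMAVE}$ on $\theta_0^\perp$. We call them the *variance ratios*. The largest is the worst ratio of asymptotic variances over linear contrasts. Xia's comparison says that every $\lambda_k\ge1$. The *total loss* is
$$\Delta=\sum_{k=1}^{p-1}(1-\lambda_k^{-1})=p-1-\operatorname{tr}(\Sigma_{\rm rMAVE}\Sigma_{\rm rOPG}^+).$$
Each direction contributes between 0 and 1. The average efficiency of rOPG is $1-\Delta/(p-1)$.

Write $\log_1x=\max(1,\log x)$ and $\log_{j+1}x=\log_1(\log_jx)$, so the subscript counts iterations. Let $\log^*x$ be the least $j\ge1$ with $\log_jx=1$. For example, $\log^*x\le4$ for $x\le10^{10^6}$.

## 4. EFFICIENCY BOUNDS

Let $T$ be $\theta_0^\top X$ standardized to mean zero and variance one, and let $f$ be its density. We use the following conditions.

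**(C1)** $X$ has a log-concave density on $\mathbb R^p$, $p\ge2$.

**(C2)** $f$ is differentiable on $\mathbb R$, and $f'$ is $M$-Lipschitz, where $M\ge3$.

**(C3)** $0<Eg'(\theta_0^\top X)^2<\infty$, and
$$\omega(T):=\frac{g'(\theta_0^\top X)^2}{Eg'(\theta_0^\top X)^2}\le\Lambda(1+|T|)^q$$
for some $\Lambda\ge1$ and $q\ge0$.

Condition (C2) concerns only a univariate density and is of the kind required for kernel smoothing. A nonconstant linear link satisfies (C3) with $\Lambda=1$ and $q=0$.

**THEOREM 4.1.** *Under (C1)–(C3), $\Sigma_{\rm rOPG}$ is finite and*
$$\lambda_k\le C\log_{\lceil k/2\rceil}M,\qquad k=1,\dots,p-1,$$
*where $C$ depends only on $\Lambda$ and $q$.*

**THEOREM 4.2.** *Under (C1)–(C3),*
$$\Delta\le2\log^*M+C,$$
*where $C$ depends only on $\Lambda$ and $q$.*

The following consequence is immediate.

**COROLLARY 4.3.** *Under (C1)–(C3), the average efficiency of rOPG is at least $1-(2\log^*M+C)/(p-1)$. For $0<\eta<1$, at most $(2\log^*M+C)/\eta$ of the efficiencies $1/\lambda_k$ are below $1-\eta$.*

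Both theorems are sharp, even for a linear link.

**THEOREM 4.4.** *Let $g(v)=v$. There are absolute constants $c,C>0$ such that the following hold for all $p\ge2$ and $M\ge3$.*

*(i) For each $k\le p-1$, some design and index satisfying (C1) and (C2) have $\lambda_k\ge c\log_{\lceil k/2\rceil}M$.*

*(ii) Some design and index satisfying (C1) and (C2) have $\Delta\ge\min(p-1,\,2\log^*M)-C$.*

Thus the largest total loss under (C1)–(C3) is $\min(p-1,2\log^*M)+O(1)$, uniformly in $p$ and $M$. The constants have not been optimized.

**Remark 4.5.** In the upper bounds, (C2) is used only to control the region $\{f<M^{-2}\}$. Suppose that $g'^2$ is multiplied by the trimming indicator $1\{f(T)\ge\delta\}$, $0<\delta\le1/3$, in both (2) and (C3). Then Theorems 4.1 and 4.2 hold with $M=1/\delta$ and without (C2).

## 5. EXAMPLES

The link is linear unless stated otherwise.

**Example 5.1 (the rate $1/p$ is attained).** Let $X$ have $p\ge4$ independent standard exponential coordinates with sum $G$, and let $\theta_0\propto(1,\dots,1)^\top$. Fourier inversion gives
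$$|f''|\le(2\pi)^{-1}\int t^2(1+t^2/4)^{-2}\,dt=2,$$
so $M=3$ serves for all $p$. Since $X/G$ is independent of $G$, the matrix $W(X)$ is $G^2$ times a constant matrix. Therefore
$$\lambda_k=EG^2\,EG^{-2}=\frac{p(p+1)}{(p-1)(p-2)},\qquad 
\Delta=\frac{(p-1)(4p-2)}{p(p+1)}\longrightarrow4 .$$

For a general link, every ratio equals $E(\omega G^2)E(\omega G^{-2})$. This is arbitrarily large when $\omega$ puts equal mass near two values of $G$ with a large quotient. Some restriction such as (C3) is therefore needed.

**Example 5.2 (log-concavity cannot be dropped).** Let $X$ have the spherical $t$ distribution with $\nu>2$ degrees of freedom. Then $f$ does not depend on $p$, and $W(X)$ is $\nu+(\theta_0^\top X)^2$ times a constant matrix. Every ratio equals $\nu(\nu-1)/\{(\nu-2)(\nu+1)\}$. Hence $\Delta=2(p-1)/\{\nu(\nu-1)\}$, which grows linearly in $p$.

**Example 5.3 (smoothness cannot be dropped).** Let $X$ be uniform on the unit square, with $\theta_0\propto(1,1)^\top$. At distance $t$ from an end of the range of the index, the density is of order $t$ and the conditional variance is of order $t^2$. The expectation defining $\Sigma_{\rm rOPG}$ diverges.

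## 6. PROOFS

We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm and $\|\cdot\|$ for the operator norm. Matrix inequalities refer to the positive semidefinite order. The positive constants $c,C$ may change from line to line. They depend at most on $\Lambda$, $q$, and any subscripts shown.

Put $d=p-1$. Take the component of $X$ in $\theta_0^\perp$, subtract its linear regression on $T$, and standardize the residual to obtain $S\in\mathbb R^d$. Then $(T,S)$ has a log-concave density $F$ and is *isotropic*: it has mean zero and identity covariance.

Let $J$ be the interior of the support of $f$. For $v\in J$, let $\mu(v)$ and $W(v)$ be the mean and covariance of the density $F(v,\cdot)/f(v)$. Set
$$A=E\{\omega(T)W(T)\},\qquad B=E\{\omega(T)W(T)^{-1}\}.$$
The change of coordinates alters $AB$ only by a similarity, so the $\lambda_k$ are the eigenvalues of $AB$. Appending an independent normal covariate appends a ratio equal to 1. We may therefore assume $d\ge2$ in the upper bounds.

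Let $s_1(v)^2\le\dots\le s_d(v)^2$ be the eigenvalues of $W(v)$, with $s_i>0$. Let $u(v)$ be a measurable unit eigenvector for $s_1(v)^2$. Inside expectations, all these functions are evaluated at $T$.

Marginals of log-concave densities are log-concave (Prékopa, 1973). There is an absolute $r\in(0,1)$ such that every isotropic log-concave density $G$ in dimension at most three satisfies
$$G(x)\le Ce^{-c|x|}\ \text{ for all }x,\qquad G(x)\ge c\ \text{ for }|x|\le2r. \tag{3}$$
In dimension one, also $G\le1$. See Lovász and Vempala (2007, Lem. 5.5 and Thm. 5.14) and Kim and Samworth (2016, Thm. 2).

On $J$, define
$$\psi=-\log f\ge0,\qquad \ell=1+\psi,\qquad \alpha(dv)=\{1+|\psi'(v)|\}\,dv .$$
The function $\psi$ is convex, and $\psi'$ denotes its right derivative. By (3), the interval $\{\psi\le b\}$ has length at most $C(1+b)$. The variation of $\psi$ on it is at most $2b$. Hence, for $b,k\ge0$ and $\eta>0$,
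$$\alpha\{\psi\le b\}\le C(1+b),\qquad \int\ell^kf^\eta\,d\alpha\le C_{k,\eta}, \tag{4}$$
where the second bound follows by summing over unit ranges of $\psi$. In particular, $\ell(T)$ and $\omega(T)$ have bounded moments of every order.

We first state five lemmas and deduce the theorems. The lemmas are proved in Section 6.1.

**LEMMA 6.1.** *Under (C1), the following hold for $v\in J$.*

*(a) $|v|+|\mu(v)|+s_d(v)\le C\ell(v)$.*

*(b) $f(v)\le Ce^{-c|v|}s_1(v)$ and $f(v)\le Cs_1(v)s_2(v)$.*

*(c) $s_1(v)^{-1}\le C(1+|v|)\{1+|\psi'(v)|\}$.*

*(d) If $w\in J$ and either $r\le v\le w$ or $w\le v\le-r$, then $W(w)\le C\ell(w)^4W(v)$.*

The next lemma shows that only the smallest eigenvalue of $W$ can make $B$ large.

**LEMMA 6.2.** *Under (C1), $Es_2^{-5/2}\le C$.*

The corresponding eigenvector can turn as $v$ moves into a tail. Wherever it matters, however, it turns extremely slowly.

**LEMMA 6.3.** *Under (C1)–(C3), for each $j\ge1$ there is a nonrandom orthogonal projection $P_j$ of rank at least $d-2(j-1)$ such that*
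$$E\{\omega s_1^{-2}|P_ju|^2\}\le C\log_jM .$$

**LEMMA 6.4.** *Under (C1), $E|W-I|^k\le C_k$ for every $k\ge1$.*

**LEMMA 6.5.** *There are absolute constants $c>0$ and $\kappa\ge6$ with the following property. If $j\ge1$ and $2\le y\le\kappa^{-1}\log_jM$, then some design and index in $\mathbb R^{2j+1}$ satisfy (C1) and (C2) and have diagonal conditional covariance. For a linear link, their variance ratios are $R_1,R_1,\dots,R_j,R_j$, where $R_i\ge c\,2^iy$.*

**Proof of Theorem 4.1.** We have $W^{-1}\le s_1^{-2}uu^\top+s_2^{-2}I$. Lemma 6.2 and Hölder's inequality give $E(\omega s_2^{-2})\le C$. By Lemma 6.3,
$$x^\top Bx\le C|x|^2\log_jM\quad\text{for }x\text{ in the range of }P_j.$$
Taking $j=1$ shows that $B$ is finite.

Lemma 6.1(a) gives $A\le CI$. Thus $x^\top Bx/x^\top A^{-1}x\le C\log_jM$ on a subspace of codimension at most $2j-2$. The Courant–Fischer theorem yields $\lambda_k\le C\log_jM$ whenever $k\ge2j-1$. ∎

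**Proof of Theorem 4.2.** Let $N=\log^*M$, and let $d_0\ge d-2N+2$ be the rank of $P_N$. If $d_0=0$, then $\Delta\le d\le2N$.

Otherwise write $P_N=UU^\top$ with $U^\top U=I_{d_0}$, and put $A_0=U^\top AU$ and $B_0=U^\top BU$. Since $A^{1/2}UA_0^{-1}U^\top A^{1/2}$ is an orthogonal projection, $A^{-1}\ge UA_0^{-1}U^\top$. The same holds for $B$. Therefore
$$\sum_k\lambda_k^{-1}=\operatorname{tr}(A^{-1}B^{-1})\ge\operatorname{tr}(A_0^{-1}B_0^{-1})\ge3d_0-\operatorname{tr}A_0-\operatorname{tr}B_0 .$$
The last step adds the inequalities $\operatorname{tr}Z-d_0\ge\log\det Z$ for the three matrices $A_0$, $B_0$, and $A_0^{-1}B_0^{-1}$, all of which have positive eigenvalues. Since $E\omega=1$,
$$\Delta\le d-d_0+E[\omega\operatorname{tr}\{P_N(W+W^{-1}-2I)\}]. \tag{5}$$

The matrix $W+W^{-1}-2I$ has eigenvalues $(s_i^2-1)^2/s_i^2$. Treating $i=1$ separately gives
$$\operatorname{tr}\{P_N(W+W^{-1}-2I)\}\le s_1^2+s_1^{-2}|P_Nu|^2+s_2^{-2}|W-I|^2 .$$
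Multiply by $\omega$ and take expectations. The first term is bounded by Lemma 6.1(a). The second is bounded by Lemma 6.3, because $\log_NM=1$. For the third, Lemmas 6.2 and 6.4 give
$$E(\omega s_2^{-2}|W-I|^2)\le(Es_2^{-5/2})^{4/5}(E\omega^{10})^{1/10}(E|W-I|^{20})^{1/10}\le C .$$
Hence (5) is at most $2N+C$. ∎

**Proof of Theorem 4.4.** In the design of Lemma 6.5, we may delete coordinates other than the index, or append independent normal coordinates. Both operations preserve (C1) and (C2). The first deletes the corresponding ratios, and the second appends ratios equal to 1. This adjusts the dimension to $p$.

(i) Put $j=\lceil k/2\rceil$. If $\log_jM<2\kappa$, a normal design suffices. Otherwise apply Lemma 6.5 with $y=\kappa^{-1}\log_jM$. At least $\min(p-1,2j)\ge k$ ratios are then at least $cy$.

(ii) Let $j$ be the largest positive integer with $\log_jM\ge2\kappa$. If there is none, then $\log^*M\le C$ and a normal design suffices. Otherwise $j\ge\log^*M-C$, and Lemma 6.5 with $y=2$ gives
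$$\Delta\ge\min(p-1,2j)-2\sum_{i=1}^jR_i^{-1}\ge\min(p-1,2\log^*M)-C. \qquad ∎$$

### 6.1. Proofs of the Lemmas

**Proof of Lemma 6.1.** For a unit vector $\xi\in\mathbb R^d$, let $F_\xi$ be the density of $(T,\xi^\top S)$, and put $s_\xi(v)^2=\xi^\top W(v)\xi$. The bounds (3) apply to $F_\xi$. After rescaling, they also apply to the conditional density $F_\xi(v,\cdot)/f(v)$.

(a) The bound on $|v|$ follows from $f(v)\le Ce^{-c|v|}$. For $R>0$,
$$E\{(\xi^\top S)^2\mid T=v\}\le R^2+Ce^{\psi(v)}\int_{|z|>R}z^2e^{-c|z|}\,dz .$$
Take $R$ to be a sufficiently large multiple of $\ell(v)$, and maximize over $\xi$.

(b) At the conditional mean,
$$\frac{cf(v)}{s_\xi(v)}\le F_\xi(v,\xi^\top\mu(v))\le Ce^{-c|v|}. \tag{6}$$
Taking $\xi=u(v)$ gives the first bound.

For the second, fix $v$ and project $S$ onto the first two eigenvectors of $W(v)$. Given $T=v$, the density of this projection at its mean is at least $c/\{s_1(v)s_2(v)\}$. Its joint density with $T$ is at most $C$, by (3) in dimension three. This gives the bound.

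(c) We treat $v\ge0$; the other case is symmetric. Consider the triangle with base $\{-r\}\times[-r,r]$ and apex $(v,\xi^\top\mu(v))$. By (3), (6), and log-concavity, $F_\xi\ge cf(v)/s_\xi(v)$ throughout it.

Let $\delta=r/\{1+|\psi'(v)|\}$. The line $t=v-\delta$ meets the triangle in a segment of length $2r\delta/(v+r)$. Integrating along this segment and using the convexity of $\psi$,
$$\frac{c\,\delta f(v)}{(1+v)s_\xi(v)}\le f(v-\delta)\le f(v)e^{\delta|\psi'(v)|}\le ef(v).$$
Now take $\xi=u(v)$.

(d) Suppose $r\le v\le w$; the other case is symmetric. On the line $t=w$ there is a segment of length $4rs_\xi(w)$ on which
$$F_\xi\ge cf(w)/s_\xi(w)\ge ce^{-2\ell(w)},$$
by (3) and (a). Join this segment to the origin, where $F_\xi\ge c$. By log-concavity, $F_\xi\ge ce^{-2\ell(w)}$ on a segment of the line $t=v$ of length $4rs_\xi(w)v/w$.

On the other hand, (3) for the conditional density, together with (6), gives
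$$F_\xi(v,z)\le C\exp\{-c|z-\xi^\top\mu(v)|/s_\xi(v)\}.$$
That segment therefore has length at most $C\ell(w)s_\xi(v)$. Since $w/v\le C\ell(w)$, we obtain $s_\xi(w)\le C\ell(w)^2s_\xi(v)$ for every $\xi$. ∎

**Proof of Lemma 6.2.** By Lemma 6.1(b), $s_2^2\ge s_1s_2\ge cf$. Parts (a) and (c) then give
$$s_2^{-5/2}\le s_2^{-3/2}s_1^{-1}\le Cf^{-3/4}\ell\,(1+|\psi'|).$$
Thus $Es_2^{-5/2}\le C\int\ell f^{1/4}\,d\alpha\le C$, by (4). ∎

**Proof of Lemma 6.3.** Define the measure $\beta(dv)=\omega(v)s_1(v)^{-2}f(v)\,dv$. We must bound $\int|P_ju|^2\,d\beta$.

*Step 1: bounds on $\beta$.* By (C3) and Lemma 6.1(c),
$$\beta(dv)\le C(1+|v|)^{q+1}\frac{f(v)}{s_1(v)}\,\alpha(dv). \tag{7}$$
The two bounds of Lemma 6.1(b), with part (a), yield
$$d\beta\le C\,d\alpha,\qquad d\beta\le C\ell^{q+1}s_2\,d\alpha. \tag{8}$$

Let $H=\{v\in J:s_1(v)^2\le f(v)\}$. Outside $H$ we have $f/s_1\le f^{1/2}$.

By (C2), $0\le f(v+t)\le f(v)+tf'(v)+Mt^2/2$ for all $t$, so $f'^2\le2Mf$. On the set $\{\psi>2\log M\}$, Lemma 6.1(a) and (c) therefore give
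$$f/s_1\le C\ell\,(f+|f'|)\le C\ell f^{1/4}.$$
Substituting these two estimates in (7) and using (4),
$$\beta(J\setminus H)+\beta\{\psi>2\log M\}\le C. \tag{9}$$

*Step 2: division of the tails into blocks.* Choose $K_0\ge2$, depending only on $q$, such that $\psi\le K_0$ on $[-r,r]$ and $K_0\ge2(q+5)(1+\log K_0)$. Put $L_i=K_0\log_iM$. This sequence is nonincreasing, and $L_1\ge2\log M$. Since $\log L_i\le(1+\log K_0)\log_{i+1}M$,
$$e^{-L_{i+1}/2}\le L_i^{-(q+5)}. \tag{10}$$

Let $N=\log^*M$. For $i\le N-2$, we have $\log_iM=\exp(\log_{i+1}M)\ge2\log_{i+1}M$. Hence
$$\sum_{i<N}L_i^{-1}\le1. \tag{11}$$
For $1\le i<N$, define
$$H_i^\pm=\{v\in H:\ \pm v>0,\ L_{i+1}<\psi(v)\le L_i\}.$$
All points of these sets satisfy $|v|>r$.

*Step 3: one direction accounts for each block.* We show that there are unit vectors $\xi_i^\pm$ with
$$\int_{H_i^\pm}\{1-(u^\top\xi_i^\pm)^2\}\,d\beta\le C/L_i. \tag{12}$$

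It suffices to treat a nonempty $H_i^+$. By (4) and (8), $\beta$ is finite on this set, and it has no atoms. We can therefore choose $v_0\in H_i^+$ with $\beta\{v\in H_i^+:v<v_0\}\le1/L_i$. Put $\xi=\xi_i^+=u(v_0)$ and $\eta(v)=1-\{u(v)^\top\xi\}^2$.

For $v\in H_i^+$ with $v\ge v_0$, Lemma 6.1(d) and the definition of $H$ give
$$s_2(v)^2\eta(v)\le\xi^\top W(v)\xi\le CL_i^4s_1(v_0)^2\le CL_i^4e^{-L_{i+1}}.$$
Since $0\le\eta\le1$, it follows from (10) that $s_2\eta\le s_2\eta^{1/2}\le CL_i^{-(q+3)}$ at these points. The second bound in (8) now gives
$$\int_{H_i^+}\eta\,d\beta\le L_i^{-1}+CL_i^{q+1}L_i^{-(q+3)}\alpha\{\psi\le L_i\}\le C/L_i .$$
This proves (12).

*Step 4: the projections.* For $j\le N$, let $P_j$ project onto the orthogonal complement of $\{\xi_i^\pm:i<j\}$. Then $|P_ju|^2\le1-(u^\top\xi_i^\pm)^2$ for $i<j$. By (9), (11), and (12),
$$\int_{\{\psi>L_j\}}|P_ju|^2\,d\beta\le C .$$
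By (4) and the first bound in (8), $\beta\{\psi\le L_j\}\le CL_j$. This proves the lemma for $j\le N$. For $j>N$, take $P_j=P_N$. ∎

**Proof of Lemma 6.4.** Let $\tilde W$ be an independent copy of $W=W(T)$. For symmetric matrices $Z_1,Z_2$,
$$e^{Z_1}-e^{Z_2}=\int_0^1e^{tZ_1}(Z_1-Z_2)e^{(1-t)Z_2}\,dt .$$
Consequently,
$$|W-\tilde W|\le\max(\|W\|,\|\tilde W\|)\,|\log W-\log\tilde W|.$$
Both factors have bounded moments of every order, by Lemma 6.1(a) and Lemma 6.7 below. The Cauchy–Schwarz and Jensen inequalities give $E|W-EW|^k\le C_k$. Finally, $I-EW=E\mu\mu^\top$, whose Hilbert–Schmidt norm is at most $E|\mu|^2\le C$. ∎

**Proof of Lemma 6.5.** Put $y_1=y$ and $y_{i+1}=y_i+e^{3y_i}$. Let $a_0=1/2$, $a_i=e^{-y_i}$, and $a=a_j$. The functions
$$w_i(t)=\frac{t+a_i}{t+a_{i-1}},\qquad i=1,\dots,j,$$
are concave on $[0,1]$ and satisfy $t/2\le w_i(t)\le1$.

Let $X=(V,Z_1,\dots,Z_{2j})$ have density proportional to $\exp\{-a/t-a/(1-t)\}$ on the convex set
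$$0<t<1,\qquad |z_i|\le w_i(t),\qquad |z_{j+i}|\le w_i(1-t),\qquad i=1,\dots,j .$$
This density is log-concave. Take the index to be $V$.

The product of the $w_i$ telescopes, so the density of $V$ satisfies
$$f_V(t)\propto\zeta(t)\zeta(1-t),\qquad \zeta(t)=\frac{(t+a)e^{-a/t}}{t+1/2},\qquad 0<t<1 .$$
Here $\zeta\le1$, $\zeta(t)\ge t/5$ on $[a,1]$, and $a<1/4$. Hence the normalizing constant lies between two positive absolute constants, and $f_V(t)\ge ct$ on $[a,1/2]$.

*The variance ratios.* Given $V$, the other coordinates are independent and uniform. The conditional covariance is therefore diagonal. By the symmetry of $f_V$, the ratios are
$$R_i=Ew_i(V)^2\;Ew_i(V)^{-2},$$
each occurring twice.

The first factor is at least $EV^2/4\ge1/16$. On $[a_i,a_{i-1}]$ we have $w_i(t)\le2t/a_{i-1}$, so
$$R_i\ge c\,a_{i-1}^2\log(a_{i-1}/a_i).$$
Thus $R_1\ge cy$, and $R_i\ge ce^{y_{i-1}}\ge ce^{y+i-2}$ for $i\ge2$. In both cases $R_i\ge c\,2^iy$.

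*The smoothness bound.* Write $(t+a)e^{-a/t}=a\chi(t/a)$, where $\chi(x)=(1+x)e^{-1/x}$ for $x>0$ and $\chi(x)=0$ otherwise. The function $\chi$ is smooth, with bounded first and second derivatives. So $f_V$ is smooth on $\mathbb R$, and $|f_V''|\le C_0e^{y_j}$ for an absolute $C_0$. Since $\operatorname{Var}V\le1$, the same bound holds after standardization.

Choose $\kappa\ge6$ such that $C_0e^x\le e^{\kappa x}$ for $x\ge2$. We also have
$$\kappa y_{i+1}\le2\kappa e^{3y_i}\le e^{\kappa y_i}.$$
By induction, $C_0e^{y_j}$ is at most the $j$-fold exponential of $\kappa y$. This is at most $M$, because $1<\kappa y\le\log_jM$. Hence (C2) holds. ∎

### 6.2. Two Supplementary Lemmas

In this section $(T,S)$ has any log-concave density $F$ on $\mathbb R\times\mathbb R^d$, $d\ge1$, not necessarily isotropic. The functions $f,\psi,\mu,W$ are defined as before.

We use Theorem 1.2 of Letwin (2026): if $Z$ is isotropic and log-concave and $D$ is symmetric, then $\operatorname{Var}(Z^\top DZ)\le8|D|^2$. For a centered log-concave $Z$ with covariance $\Gamma$, a linear change of variables gives
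$$\operatorname{Var}(Z^\top DZ)\le8\|\Gamma\|^2|D|^2. \tag{13}$$
With another absolute constant, which would suffice for Theorem 4.2, this also follows from the dimension-free Poincaré inequality in Bizeul, Klartag, and Lehec (2026).

Prékopa's theorem says that $\psi''\ge0$. The first lemma strengthens this by a term measuring the change in $W$.

**LEMMA 6.6.** *Suppose that $F>0$, that $\psi,\mu,W$ are smooth, and that $\psi''>0$. Then*
$$|W^{-1/2}W'W^{-1/2}|^2\le8\psi''\quad\text{on }\mathbb R .$$

**Proof.** By translation it suffices to work at $v=0$. Replace $S$ by $W(0)^{-1/2}\{S-\mu(0)-\mu'(0)T\}$. Then $W(0)=I$ and $\mu(0)=\mu'(0)=0$. We must show that $D=W'(0)$ satisfies $|D|^2\le8\psi''(0)$, and we may assume $D\ne0$.

We take many copies of $S$ that share one value of $T$. Let $(T_m,S_1,\dots,S_m)$ have the log-concave density proportional to
$$1\{|t|\le1\}\,e^{m\psi'(0)t}\prod_{i=1}^mF(t,z_i).$$
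All limits below are as $m\to\infty$ with $F$ fixed.

The density of $T_m$ is proportional to $\exp[-m\{\psi(t)-\psi'(0)t\}]$ on $[-1,1]$, where $\psi''$ has a positive lower bound. By dominated convergence, $m^{1/2}T_m$ converges to $N(0,1/\psi''(0))$, together with all its moments. Given $T_m$, the $S_i$ are independent, with mean $\mu(T_m)$ and covariance $W(T_m)$.

Since $\mu(t)=O(t^2)$, we have $\mu_m:=E\mu(T_m)=O(m^{-1})$. Put
$$Q_m=\sum_{i=1}^m(S_i-\mu_m)^\top D(S_i-\mu_m).$$
Taylor's formula gives
$$E(Q_m\mid T_m)=m\{\operatorname{tr}D+|D|^2T_m+O(T_m^2+m^{-2})\}.$$
Therefore
$$\operatorname{Var}Q_m\ge\operatorname{Var}E(Q_m\mid T_m)=\frac{m|D|^4}{\psi''(0)}\{1+o(1)\}. \tag{14}$$

The log-concave vector $(S_1,\dots,S_m)$ has covariance
$$\Gamma_m=I_m\otimes EW(T_m)+\mathbf 1\mathbf 1^\top\otimes\operatorname{Cov}\mu(T_m).$$
Here $EW(T_m)\to I$ and $\operatorname{Cov}\mu(T_m)=O(m^{-2})$, so $\|\Gamma_m\|\le1+o(1)$. Applying (13) with the matrix $I_m\otimes D$ gives $\operatorname{Var}Q_m\le8m|D|^2\{1+o(1)\}$. Comparison with (14) proves the lemma. ∎

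**LEMMA 6.7.** *For every log-concave density $F$,*
$$E|\log W(T)-E\log W(T)|^2\le8 .$$
*Moreover, if $\tilde T$ is an independent copy of $T$, then $E|\log W(T)-\log W(\tilde T)|^k\le C_k$ for every $k\ge1$, where $C_k$ depends only on $k$.*

**Proof.** First assume the conditions of Lemma 6.6. In an eigenbasis of $W$, with eigenvalues $\gamma_i$, the entries of $(\log W)'$ are
$$W'_{ij}\,\frac{\log\gamma_i-\log\gamma_j}{\gamma_i-\gamma_j},$$
with the quotient read as $1/\gamma_i$ when $\gamma_i=\gamma_j$. The logarithmic mean is at least the geometric mean, so
$$|(\log W)'|\le|W^{-1/2}W'W^{-1/2}|\le(8\psi'')^{1/2}.$$
With $\Phi(v)=\int_0^v\psi''(t)^{1/2}dt$, this gives
$$|\log W(v)-\log W(w)|\le8^{1/2}|\Phi(v)-\Phi(w)|.$$

The inequality of Brascamp and Lieb (1976, Thm. 4.1) states that $\operatorname{Var}\phi(T)\le E\{\phi'(T)^2/\psi''(T)\}$ for smooth $\phi$ with finite variance. Applied to functions of $\Phi$, it shows that $\Phi(T)$ satisfies a Poincaré inequality with constant 1. Hence $\operatorname{Var}\Phi(T)\le1$, and $\Phi(T)-E\Phi(T)$ has exponential tails with absolute constants (Bobkov and Ledoux, 1997). It follows that
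$$E|\log W(T)-\log W(\tilde T)|^2\le16,\qquad E|\log W(T)-\log W(\tilde T)|^k\le C_k. \tag{15}$$

For general $F$, convolve it with the $N(0,\delta I)$ density, multiply by $e^{-\delta t^2}$, and normalize. The resulting density is positive and log-concave, with $\psi_\delta''\ge2\delta$. If $\varphi_\delta$ is the univariate $N(0,\delta)$ density, its conditional moments are
$$\mu_\delta=\frac{(f\mu)*\varphi_\delta}{f*\varphi_\delta},\qquad 
W_\delta=\frac{\{f(W+\mu\mu^\top)\}*\varphi_\delta}{f*\varphi_\delta}-\mu_\delta\mu_\delta^\top+\delta I .$$
These functions are smooth. As $\delta\to0$, we have $f_\delta\to f$ and $W_\delta\to W$ almost everywhere on $J$. Fatou's lemma extends (15) to $F$.

The first bound in (15) implies that $\log W(T)$ is square integrable. Its left side is then twice the variance in the statement. ∎
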